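\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,fullpage}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Sharp Query Complexity Analysis for Generative Models\\ with Arbitrary Noising Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model corrupts data with Gaussian noise, fits a denoiser by least squares, and generates by calling the denoiser repeatedly. With excess training loss $\varepsilon^2$ in dimension $d$, it is now known that $\tilde\Theta(\sqrt d+d\varepsilon^2/\delta^2)$ calls are needed, and are enough, for KL or squared Hellinger error $\delta^2$. We determine how much can be gained by changing the noising process and the regression target. The second term cannot be improved at all. It holds for \emph{every} noising process, every bounded target and every sampler, even when all three are tuned to the data distribution using $2^{d/1000}$ bits. The first term is governed by one parameter $\kappa\in[0,d]$, which measures how far the noise is from acting independently on the coordinates. Over all processes with parameter at most $\kappa$, the optimal number of calls for Hellinger error $\delta$ is
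\[
\tilde\Theta\Big(\frac{d}{\sqrt d+\kappa}+\frac{d\varepsilon^2}{\delta^2}\Big).
\]
Masking, uniform noise, flow matching from any product source, Student-$t$ and stable noise, Poisson flows and denoising with a hidden noise level all have $\kappa=O(\log d)$. In the worst case, none of them beats Gaussian diffusion by more than logarithmic factors.
\end{abstract}

\section{Introduction}

Many generative models share one recipe. A data point is corrupted, a network is trained to predict some function of the clean point, and a sampler calls that network many times. Gaussian diffusion \cite{ho} is the best known case. Others use general source distributions \cite{lipman}, masking and uniform noise \cite{austin}, blurring \cite{blur}, Poisson kernels \cite{pfgm}, stable noise \cite{levy}, insertions and deletions \cite{edit}, or a learned encoder \cite{ldm}. One reason to explore these alternatives is the hope that they need fewer network calls.

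For Gaussian noise, the number of calls has been studied under minimal assumptions, meaning an $L^2$-accurate score and no smoothness. Benton et al.\ \cite{benton} obtained a bound linear in the dimension $d$. Jain and Zhang \cite{jz} alternate a probability flow step with a forward noising step, and turn score error $\varepsilon$ into KL error $\tilde O(\varepsilon^2)$ in $\tilde O(d/\varepsilon)$ steps. The dependence on $1/\varepsilon$ was later made polylogarithmic \cite{fors}. Two recent papers \cite{settling,wz} follow the probability flow with adaptive steps and less injected noise. They show that the optimal number of calls for KL error $\delta^2$ is $\tilde\Theta(\sqrt d+d\varepsilon^2/\delta^2)$. So the factor $d$ in \cite{jz} cannot be removed by a better sampler for the same Gaussian scores. This leaves the rest of the recipe open:

\begin{quote}
\emph{Can a different noising process, or a different regression target, give a generative model that needs fewer network calls than Gaussian diffusion?}
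\end{quote}

We answer this question, up to logarithmic factors, by optimizing over the whole recipe. The term $d\varepsilon^2/\delta^2$ turns out to be a cost of training by least squares. It is present for every noising process and every bounded target. The term $\sqrt d$ can be beaten, but only by a process whose likelihood is a mixture of exponentially many (in $\sqrt d$) product functions. We find the trade-off between these two resources and give a generator that attains it.

The Gaussian lower bounds use the fact that the log-likelihood of the noise concentrates within about $\sqrt d$ of its mean. This already fails for simple processes. If each coordinate is flipped with a common random probability that is hidden from the network, the log-likelihood is spread over a range of order $d$, and one call mixes information from all noise levels. We handle this in two ways. For the linear term we construct an accurate network whose usual answer is a \emph{reweighted} posterior mean, which removes the need for concentration. For the square root term we freeze a random half of the coordinates, which restores concentration on the other half.

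\subsection{Related Work}

\paragraph{Lower bounds for Gaussian noise.} Xun and Price \cite{xp} proved the $\tilde\Omega(\sqrt d)$ bound with a random codebook of unknown size. Wang and Zhang \cite{wz} and Chen et al.\ \cite{settling} proved the $\Omega(d\varepsilon^2/\delta^2)$ bound by planting codebooks of many sizes and cutting off the likelihood ratio of each word. The latter also report extensions to stronger score oracles. We use these codebook constructions and the cutoff, and the counting estimate \eqref{eq:count} is from \cite{wz}. The new parts of our lower bounds are the reweighted answer, the treatment of tuned generators, and the freezing argument. Conditioning on random coordinates to simplify a distribution is a classical idea \cite{montanari}.

\paragraph{Other noising processes.} Chen and Wang \cite{cw} compare Gaussian, uniform and masked diffusion on random empirical measures. The first two need about $\sqrt d$ calls there, while masking can need about $d$. We know of no earlier bound that holds for all noising processes and targets. Our matching generator adapts precision sampling from streaming algorithms \cite{ako,jst}, in which each weight is divided by a uniform random number and a large coordinate is read off.

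\section{Preliminaries and Setup}

\paragraph{Training by regression.} A \emph{task} consists of a noising process and a target. The noising process is any family of probability densities $W(x|y)$ on any measure space. Given a data point $Y$, the network input is $X\sim W(\cdot|Y)$. Anything else shown to the network, such as a time or a mask, is part of $X$. The target is any measurable function $\tau(x,y)$ with values in a separable Hilbert space, scaled so that
\[
\|\tau(x,y)\|\le\sqrt d .
\]
This is the scale of data prediction and of noise prediction. The dimension of the target is unrestricted, so higher moments, kernel embeddings and several prediction heads are included. A random target can be replaced by its mean given $(X,Y)$. For $Y\sim p$, the loss $\E\|\hat m(X)-\tau(X,Y)\|^2$ is minimized by $m_p(x)=\E[\tau(X,Y)\mid X=x]$.

\paragraph{Generation.} A \emph{generator with $N$ calls} is a task together with a randomized sampler that evaluates the network $\hat m$ at no more than $N$ adaptively chosen inputs. All other computation is free. We write $\hat p$ for the law of the output. As in analyses with early stopping, the goal is a smoothed version of the data,
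\[
\bar p=p*\mathcal N(0,I_d/16).
\]

\paragraph{Assumptions.} The first assumption bounds the excess training loss. For Gaussian noise prediction it agrees, up to a logarithmic factor, with the score assumption in \cite{benton,jz,wz}.

\begin{assumption}\label{as:acc}
The network is \emph{$\varepsilon$-accurate} for $p$, that is, $\E\|\hat m(X)-m_p(X)\|^2\le\varepsilon^2$ when $Y\sim p$.
\end{assumption}

\begin{assumption}\label{as:data}
Unless stated otherwise, $p$ is an arbitrary distribution on $\{-1,1\}^d$.
\end{assumption}

Lower bounds for this class also hold for every larger class, such as all laws with second moment at most $d$.

\paragraph{Complexity of the noise.} Let $\pi_x(y)\propto W(x|y)$ be the posterior on $\{-1,1\}^d$ under the uniform prior. Split the coordinates into $\lceil d/b\rceil$ consecutive blocks of length at most $b$.

\begin{definition}\label{def:kappa}
A task has \emph{mixture complexity} at most $\kappa$ at block length $b$ if, for every $x$, the law $\pi_x$ is a mixture over a family $\mathcal F_x$ of laws with independent blocks, and
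\[
\sum_{y}\sup_{\nu\in\mathcal F_x}\nu(y)\le e^{\kappa}.
\]
When $b$ is not mentioned, $b=1$.
\end{definition}

The left side is the Shtarkov sum \cite{shtarkov}, and it is at most $|\mathcal F_x|$. Taking point masses shows that every task has $\kappa\le d$. The following examples are checked in Lemma \ref{lem:examples}.

\begin{center}
\begin{tabular}{lll}
\toprule
Noising process & Examples & $\kappa$ at most\\
\midrule
Independent across coordinates & Gaussian, masked, uniform, product sources & $0$\\
Gaussian with a hidden scale & Student-$t$, isotropic stable, Poisson flow & $\log(d+1)$\\
Finite state, $R$ states & Insertions and deletions & $(d/b)\log R$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Notations}
The Hellinger distance is given by $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $\TV^2\le\Hel^2\le\mathrm{KL}$, so all our lower bounds also hold in KL divergence. We write $y_S$ for the coordinates of $y$ in $S$, and $\nu(y_S)$ for their marginal probability under $\nu$. Throughout, $A\ge1$ is a fixed constant and $d$ is large enough in terms of $A$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $A$. A tilde also hides powers of $\log d$.

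\section{Main Results}

Our first theorem places no condition on the noising process. It also gives a single distribution that is hard for a very large family of generators at once.

\begin{theorem}\label{thm:linear}
There is an absolute constant $c>0$ with the following property. Let $\varepsilon,\delta\in[d^{-A},1/2]$, and let $\mathcal G$ be a family of at most $\exp(2^{d/1000})$ generators, each with
\[
N\le c\,\frac{d\varepsilon^2}{\delta^2}
\]
calls. Then there is one distribution $p$ such that every generator in $\mathcal G$ has an $\varepsilon$-accurate network for which $\Hel(\bar p,\hat p)>\delta$.
\end{theorem}

One may take for $\mathcal G$ all such generators that have a description of $2^{d/1000}$ bits in a fixed encoding. The theorem therefore covers learned encoders, learned noise schedules and learned solvers of that size, even if they are chosen with full knowledge of $p$. In particular, any guarantee of the form $\mathrm{KL}=\tilde O(\varepsilon^2)$, such as that of \cite{jz}, costs $\tilde\Omega(d)$ calls for every task.

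The second theorem remains effective when the training error is polynomially small.

\begin{theorem}\label{thm:root}
There is $c=c(A)>0$ with the following property. Let $\varepsilon\in[d^{-A},1]$, and consider a generator with $N\ge1$ calls that satisfies one of two conditions.
\begin{enumerate}
\item[(a)] Its task has mixture complexity at most $\kappa$ at block length $b$, and $N\le cd/(\sqrt{bd\log d}+\kappa)$.
\item[(b)] Its task is defined for data in $[-1,1]^d$, each $W(x|\cdot)$ is log-concave, and $N\le c\sqrt d/\log d$.
\end{enumerate}
Then there are a distribution $p$, on $[-1,1]^d$ in case (b), and an $\varepsilon$-accurate network for which $\TV(\bar p,\hat p)>1/3$.
\end{theorem}

Case (b) covers any linear map of the data followed by additive noise with a log-concave density. Blurring with correlated Gaussian noise is an example. For finite state processes with polynomially many states, case (a) with $b=\lceil d^{1/3}\rceil$ gives $\tilde\Omega(d^{1/3})$ calls. We do not claim that this last exponent is sharp.

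We next describe a generator that matches both theorems when $\sqrt d\le\kappa\le d$. Put $r=\lfloor\kappa\rfloor$ and cut $y$ into $k=\lceil d/r\rceil$ segments $y^1,\dots,y^k$ of length at most $r$. An \emph{item} for segment $\ell$ is a pair consisting of a value of that segment and a tag in $\{1,\dots,2^r\}$. A \emph{uniform table} $U$ assigns to each item an independent uniform number in $(0,1]$. Let
\[
n=4r\log 2,\qquad h(t)=\frac{\one\{2^{-4r}\le t\le1\}}{nt},
\]
so that $h$ is a probability density.

To corrupt $y$, draw a uniform index $\ell$, a uniform tag and a uniform table $U$, and let $v=(y^\ell,\text{tag})$. With probability $1/2$, redraw the entry $U_v$ from $h$ and use the target $\sqrt d\,e_v$, where $e_v$ is the basis vector of $v$. Otherwise keep the table and use the target $0$. The input is $X=(\ell,y^{<\ell},U)$.

The sampler has a parameter $\theta\in[1/n,1/4]$. Let $L=\lceil\log d\rceil$. Let $\psi$ be the tent function that vanishes outside $[\theta,2\theta]$ and equals $1$ at $3\theta/2$. For a vector $w$ indexed by items, put
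\begin{equation}\label{eq:s}
s_v(w)=\frac{\psi(w_v)^2}{\max\{L,\sum_{v'}\psi(w_{v'})^2\}}.
\end{equation}

\begin{algorithm}[H]
\caption{Inference algorithm for the table task}\label{alg}
\begin{algorithmic}[1]
\FOR{$\ell=1,\dots,k$}
\REPEAT
\STATE Draw a fresh uniform table $U$ and set $\hat w=\hat m(\ell,\hat y^{<\ell},U)/\sqrt d$
\STATE Accept item $v$ with probability $s_v(\hat w)$, and no item with the remaining probability
\UNTIL{an item is accepted or $\lceil96n\theta L^3\rceil$ tables have been drawn for this segment}
\STATE Let $\hat y^\ell$ be the segment value of the accepted item, or all ones if there is none
\ENDFOR
\STATE \textbf{Output} $\hat y+G/4$ with $G\sim\mathcal N(0,I_d)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\sqrt d\le\kappa\le d$, $\delta\le1/10$ and $d^{-A}\le\varepsilon\le\delta/\log d$. The table task has mixture complexity at most $\kappa$. Take $\theta=\max\{1/n,C\varepsilon^2/\delta^2\}$ for a large absolute constant $C$. Under Assumptions \ref{as:acc} and \ref{as:data}, Algorithm \ref{alg} achieves $\Hel(\bar p,\hat p)\le\delta$ with
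\[
N\lesssim\Big(\frac d\kappa+\frac{d\varepsilon^2}{\delta^2}\Big)\log^3d .
\]
\end{theorem}

The table has $e^{O(\kappa)}$ entries, so this generator serves to show sharpness and is not meant for practice. Together with the Gaussian sampler of \cite{wz}, it determines the optimal number of calls.

\begin{corollary}\label{cor:law}
Let $0\le\kappa\le d$, $\delta\le1/10$ and $d^{-A}\le\varepsilon\le\delta/\log d$. Among generators of mixture complexity at most $\kappa$ that guarantee $\Hel(\bar p,\hat p)\le\delta$ under Assumptions \ref{as:acc} and \ref{as:data}, the least number of calls is
\[
\tilde\Theta\Big(\frac{d}{\sqrt d+\kappa}+\frac{d\varepsilon^2}{\delta^2}\Big).
\]
Up to logarithmic factors, Gaussian diffusion is optimal among generators with $\kappa\le\sqrt d$. When $\varepsilon\ge\delta d^{-1/4}$, it is optimal among all generators.
\end{corollary}

Finally, the square root barrier does not depend on the squared loss.

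\begin{corollary}\label{cor:loss}
Suppose the network outputs one of $M\le\exp(d^A)$ possible answers, and is trained with an arbitrary loss in $[0,1]$ that depends on the answer, $X$ and $Y$. Call the network $\varepsilon$-accurate if its expected loss is within $\varepsilon$ of the minimum. Then Theorem \ref{thm:root} still holds.
\end{corollary}

\section{Proof Sketch}

\paragraph{Planting words in a reference law.} In both lower bounds, $p$ is a reference law $\mu$ with a fraction $\alpha$ of its mass moved to random words. A word is \emph{heavy} at an input $x$ if its contribution to the density of $X$ at $x$, relative to the reference density, exceeds a cutoff $u$. We construct an accurate network that usually gives a \emph{default} answer, which does not depend on the words. A sampler that sees only default answers almost never outputs a point near a word. A correct sampler must do so with probability about $\alpha$.

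\subsection{Obtaining the linear term for every noising process}

We use $J\asymp d$ codebooks of equal mass and doubling sizes, as in \cite{wz}. A fixed input then has a heavy word with probability $O(\alpha/(Ju))$. The obvious default answer is the posterior mean under $\mu$, but it need not be accurate. When no word is heavy, the small codebooks contribute nothing to the regions of high likelihood. If the log-likelihood is widely spread, this missing mass can shift the posterior mean by order $\alpha\sqrt d$.

The shift can, however, be computed without knowing the words. We weight each point by the total mass of the components in which it would not be heavy, and take the posterior mean with these weights. The bias then vanishes exactly, and only a variance of order $\alpha ud/J$ remains. Choosing $\alpha\asymp\delta^2$ and $u\asymp\varepsilon^2/\alpha$ gives $N\gtrsim Ju\asymp d\varepsilon^2/\delta^2$.

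A tuned generator may have memorized some words. We discard the few words that it finds unusually often. Every quantity in the argument then concentrates with doubly exponential probability, which allows a union bound over generators.

\subsection{Obtaining the square root term for hidden noise levels}

Here we use one codebook of unknown size, as in \cite{xp}. Suppose that, given the input, the log-likelihood lies in a window of width $\Delta$. Then one call tests only about $\Delta$ of the $\asymp d$ possible log-sizes, so $N\gtrsim d/\Delta$.

To create such a window, we let $\mu$ be uniform on a random subcube, with a random half $S$ of the coordinates frozen. For a product law, a random half of the coordinates carries half of the log-probability, up to $\tilde O(\sqrt d)$. Passing to a mixture changes each log-probability by at most about $\kappa$. Therefore
\[
\log\pi_X(Y)=2\log\pi_X(Y_S)\pm\tilde O(\sqrt d+\kappa).
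\]
Under $\mu$ the coordinates $Y_S$ are fixed, so the main term depends on the input alone.

\subsection{Matching the two terms}

In the table task, the posterior weight of an item $v$ with prior probability $P(v)$ is of order $P(v)/(nU_v)$. It falls in $[\theta,2\theta]$ with probability almost exactly proportional to $P(v)$, for all items outside a set of negligible mass. So the sampler never has to search for the right noise level. Some item falls in this range once in about $n\theta$ tables. A larger $\theta$ costs more tables, but makes the accepted item easier to tell from regression error. In total the algorithm uses $\tilde O(d\theta)$ calls and has squared Hellinger error $O(\varepsilon^2/\theta)$.

\section{Conclusion}

We determined the worst-case number of network calls for generative models trained by regression, with the noising process, the target and the sampler all free. The linear dependence on $d$ in guarantees without error amplification comes from least squares training, and the $\sqrt d$ barrier is shared by all processes of low mixture complexity.

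The results have two limits. As in the Gaussian lower bounds, the hard distributions have exponentially long descriptions. Also, our model excludes targets that are computed from another trained network of unrestricted size, as in distillation and consistency training. It would be interesting to know what remains true for distributions whose denoisers are small networks.

{\small
\begin{thebibliography}{99}
\bibitem{ako} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
\bibitem{austin} J. Austin, D. Johnson, J. Ho, D. Tarlow and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
\bibitem{benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem{bm} S. Bobkov and M. Madiman. Concentration of the information in data with log-concave distributions. \emph{Annals of Probability} 39, 2011.
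\bibitem{settling} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{fors} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{cw} S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
\bibitem{nem} L. D\"umbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. \emph{American Mathematical Monthly} 117, 2010.
\bibitem{edit} M. Havasi, B. Karrer, I. Gat and R. T. Q. Chen. Edit flows: flow matching with edit operations. arXiv preprint, 2025.
\bibitem{ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem{blur} E. Hoogeboom and T. Salimans. Blurring diffusion models. ICLR, 2023.
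\bibitem{jz} N. Jain and T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv preprint, August 2025.
\bibitem{jayram} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
\bibitem{jst} H. Jowhari, M. Sa\u{g}lam and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS, 2011.
\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. ICLR, 2023.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19, 2008.
\bibitem{ldm} R. Rombach, A. Blattmann, D. Lorenz, P. Esser and B. Ommer. High-resolution image synthesis with latent diffusion models. CVPR, 2022.
\bibitem{shtarkov} Y. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23, 1987.
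\bibitem{wz} S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem{pfgm} Y. Xu, Z. Liu, Y. Tian, S. Tong, M. Tegmark and T. Jaakkola. PFGM++: unlocking the potential of physics-inspired generative models. ICML, 2023.
\bibitem{xp} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem{levy} E. Yoon, K. Park, S. Kim and S. Lim. Score-based generative models with L\'evy processes. NeurIPS, 2023.
\end{thebibliography}
}

\appendix

\section{Proof of Theorem \ref{thm:linear}}

\subsection{Analysing a planted distribution}\label{sec:planted}

This subsection is used in both lower bounds. Put $J=\lfloor d/80\rfloor$. Fix a reference law $\mu$, a cutoff $u>0$ and positive weights $a_i$ with sum $\alpha\le1/2$. Draw independent words $\omega_i\sim\mu$ and set
\[
p=(1-\alpha)\mu+\sum_ia_i\delta_{\omega_i}.
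\]
Let $W_\mu(x)=\int W(x|y)\mu(dy)$. Inputs with $W_\mu(x)\notin(0,\infty)$ almost surely have probability zero under $p$. All our networks answer $0$ there, and no word counts as heavy there. For the other inputs define
\[
Z_x(y)=\frac{W(x|y)}{W_\mu(x)},\qquad \mu_x(dy)=Z_x(y)\mu(dy),\qquad u_i(x)=a_iZ_x(\omega_i),\qquad D(x)=1-\alpha+\sum_iu_i(x).
\]
Then $\mu_x$ is the reference posterior, $D\ge1/2$, and $X$ has density $DW_\mu$ under $p$. Also $\int u_iW_\mu\le a_i$. Word $i$ is \emph{heavy} at $x$ if $u_i(x)>u$. Finally, put
\[
g(z)=1-\alpha+\sum_ia_i\one\{a_iz\le u\}\in[1/2,1].
\]

\begin{lemma}\label{lem:decomp}
Let $m(x)$ not depend on the words, with $\|m(x)\|\le\sqrt d$. Put $\xi_i=u_i\one\{u_i\le u\}(\tau(x,\omega_i)-m)$. At every $x$,
\begin{equation}\label{eq:decomp}
D\,(m_p-m)=\E_{\mu_x}\big[g(Z_x)(\tau-m)\big]+\sum_i(\xi_i-\E\xi_i)+\sum_{i\text{ heavy}}u_i\,(\tau(x,\omega_i)-m),
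\end{equation}
and
\begin{equation}\label{eq:var}
\sum_i\E\|\xi_i\|^2\le4d\;\E_{\mu_x}\sum_ia_i^2Z_x\one\{a_iZ_x\le u\}.
\end{equation}
\end{lemma}

\begin{proof}
By Bayes' rule, $D(m_p-m)=(1-\alpha)\E_{\mu_x}[\tau-m]+\sum_iu_i(\tau(x,\omega_i)-m)$. Split the sum into heavy words and the rest, and add and subtract $\E\xi_i=a_i\E_{\mu_x}[\one\{a_iZ_x\le u\}(\tau-m)]$. This gives \eqref{eq:decomp}. For \eqref{eq:var}, use $\|\tau-m\|\le2\sqrt d$ and absorb one factor $Z_x$ into $\mu$.
\end{proof}

Call $z\in\mathbb R^d$ \emph{near} $\omega$ if their signs differ in at most $d/8$ coordinates.

\begin{lemma}\label{lem:near}
Let $G\sim\mathcal N(0,I_d)$.
\begin{enumerate}
\item[(i)] If $\omega\in\{-1,1\}^d$ is fixed, or $\omega$ is uniform on $[-1,1]^d$, then $\omega+G/4$ is near $\omega$ with probability at least $0.99$.
\item[(ii)] Suppose at least $0.45d$ of the signs are independent and uniform under $\mu$, and there are at most $2^{2J+1}$ words. Then $\sum_i\Prb(z\text{ is near }\omega_i)\le e^{-d/50}$ for every fixed $z$.
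\end{enumerate}
\end{lemma}

\begin{proof}
(i) The signs change independently. Writing $\Phi$ for the normal distribution function, each changes with probability $\Phi(-4)$ or $\int_0^1\Phi(-4t)dt\le1/(4\sqrt{2\pi})$. Both are less than $1/10$, so Hoeffding's inequality applies.

(ii) With $d'\ge0.45d$ uniform signs, Hoeffding's inequality bounds each term by $\exp(-2(d'/2-d/8)^2/d')\le e^{-d/25}$. There are at most $2\cdot2^{d/40}$ terms.
\end{proof}

\subsection{Choosing the default answer}

For the rest of this section, $\mu$ is uniform on $\{-1,1\}^d$ and
\[
\alpha=2\delta^2,\qquad u=\frac{\varepsilon^2J}{32\alpha d},\qquad \eta=2^{-J/4}.
\]
For each $j=J+1,\dots,2J$ there are $2^j$ words of weight $\alpha2^{-j}/J$. The law of $p$ does not depend on the generator. Fix one generator and define the default answer
\[
m_0(x)=\frac{\E_{\mu_x}[g(Z_x)\,\tau]}{\E_{\mu_x}[g(Z_x)]}.
\]
It does not depend on the words, and $\|m_0\|\le\sqrt d$. With $m=m_0$, the first term in \eqref{eq:decomp} is zero. The next lemma controls the second term. Let $\varphi(V)=\min\{2\|V\|^2,2\sqrt d\,\|V\|\}$, which is $4\sqrt d$-Lipschitz.

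\begin{lemma}\label{lem:F}
Let $F=\int\varphi\big(\sum_i(\xi_i-\E\xi_i)\big)W_\mu\,dx$. Then $F\le\varepsilon^2/2+\eta$, except with probability $\exp(-2^{J/2}/(128d^2))$.
\end{lemma}

\begin{proof}
Summing a geometric series gives, for every $z\ge0$,
\[
\sum_ia_i^2z\one\{a_iz\le u\}=\frac\alpha J\sum_j\frac{\alpha z}{2^jJ}\one\Big\{\frac{\alpha z}{2^jJ}\le u\Big\}\le\frac{2\alpha u}J.
\]
By independence and \eqref{eq:var}, $\E F\le16d\alpha u/J=\varepsilon^2/2$. Since $\int\|\xi_i\|W_\mu\le2\sqrt d\,a_i$, changing $\omega_i$ changes $F$ by at most $16da_i$. Also $\sum_ia_i^2\le2^{-J}$. McDiarmid's inequality gives the claim.
\end{proof}

\subsection{Bounding the chance of finding a word}

The \emph{default run} is the run of the sampler with the network $m_0$. Its inputs and its output do not depend on the words. Let $f_i(\omega)$ be the probability, over this run, that $a_iZ_x(\omega)>u$ for one of its inputs $x$, or that its output is near $\omega$. Call word $i$ \emph{popular} if $f_i(\omega_i)>\eta$.

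\begin{lemma}\label{lem:popular}
Suppose $N\le Ju/1000$. Except with probability $2\exp(-2^{J/8})$ over the words,
\[
\sum_{i\text{ popular}}a_i\le\eta^2\qquad\text{and}\qquad\sum_{i\text{ not popular}}f_i(\omega_i)\le\frac\alpha{100}.
\]
\end{lemma}

\begin{proof}
For a fixed input $x$, the identity $\E_\mu Z_x=1$ gives
\begin{equation}\label{eq:count}
\sum_i\Prb(u_i(x)>u)=\E_\mu\sum_j2^j\one\Big\{2^j<\frac{\alpha Z_x}{Ju}\Big\}\le\frac{2\alpha}{Ju}.
\end{equation}
With Lemma \ref{lem:near}(ii), this shows that $\beta:=\sum_i\E f_i(\omega_i)\le\alpha/500+e^{-d/50}$.

The number of popular words is a sum of independent indicators with mean at most $1/\eta$. Its exponential moment is at most $e^{2/\eta}$, so it exceeds $\eta^{-2}$ with probability at most $\exp(2/\eta-\eta^{-2})$. Each weight is at most $2^{-J}=\eta^4$, which proves the first bound.

The second sum, say $\Sigma$, has independent terms $f_i(\omega_i)\one\{f_i(\omega_i)\le\eta\}$ in $[0,\eta]$. Hence $\E e^{\Sigma/\eta}\le e^{2\beta/\eta}$, and $\Sigma\le2\beta+\sqrt\eta$ except with probability $\exp(-\eta^{-1/2})$. This is at most $\alpha/100$ because $\alpha\ge d^{-2A}$.
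\end{proof}

\subsection{Proving Theorem \ref{thm:linear}}

\begin{proof}
We have $Ju=\varepsilon^2J^2/(64\delta^2d)$, so $N\le Ju/1000$ when $c$ is small. For each generator, Lemmas \ref{lem:F} and \ref{lem:popular} fail with total probability at most $3\exp(-2^{J/8})$. Since $J/8\ge d/640-1$, a union bound gives one choice of words for which both conclusions hold throughout $\mathcal G$. Fix these words and a generator. Define
\[
\hat m(x)=\begin{cases}m_p(x)&\text{if a word that is not popular is heavy at }x,\\ m_0(x)&\text{otherwise.}\end{cases}
\]

\emph{The network is accurate.} Put $V=D(m_p-m_0)$. Since $D\ge1/2$ and $\|V\|/D\le2\sqrt d$, we have $D\|m_p-m_0\|^2\le\varphi(V)$. In the second case of the definition, the last sum in \eqref{eq:decomp} contains only popular words. The Lipschitz property of $\varphi$ gives
\[
\int\|\hat m-m_p\|^2DW_\mu\,dx\le F+4\sqrt d\cdot2\sqrt d\sum_{i\text{ popular}}a_i\le\frac{\varepsilon^2}2+\eta+8d\eta^2\le\varepsilon^2 .
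\]

\emph{The sampler fails.} Let $B$ be the set of points near a word that is not popular. By Lemma \ref{lem:near}(i), $\bar p(B)\ge0.99(\alpha-\eta^2)\ge0.98\alpha$. Run the sampler with $\hat m$ and with $m_0$ using the same randomness. The runs agree unless a word that is not popular is heavy at an input of the default run. Thus $\hat p(B)\le\sum_{i\text{ not popular}}f_i(\omega_i)\le\alpha/100$. It follows that
\[
\Hel(\bar p,\hat p)\ge\sqrt{\bar p(B)}-\sqrt{\hat p(B)}\ge0.88\sqrt\alpha>\delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:root}}

To obtain Corollary \ref{cor:loss} as well, we allow the target norm in this section to be either a Hilbert norm or the maximum norm on $\mathbb R^M$, with $3\le M\le3\exp(d^A)$. Lemma \ref{lem:decomp} holds for any norm. For independent $\xi_i$,
\begin{equation}\label{eq:type}
\E\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|^2\le\Gamma\sum_i\E\|\xi_i\|^2,
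\end{equation}
with $\Gamma=1$ in the first case. In the second case this holds with $\Gamma=8e\log M$, by Nemirovski's inequality \cite{nem}. We now set
\[
\alpha=\frac12,\qquad u=\frac{\varepsilon^2}{1000\,\Gamma d},\qquad\eta=\frac ud,\qquad\lambda=\log\frac6{\eta^2}=O(\log d).
\]

\subsection{Finding a reference law with a narrow window}

We seek a possibly random law $\mu$ and a function $\iota(x)$, depending on $\mu$, such that
\begin{equation}\label{eq:window}
\Prb\big(|\log Z_X(Y)-\iota(X)|>\Delta\big)\le\eta^2 .
\end{equation}
The probability is over $\mu$, then $Y\sim\mu$, and then $X\sim W(\cdot|Y)$.

\begin{lemma}\label{lem:window}
In case (a) of Theorem \ref{thm:root}, \eqref{eq:window} can be achieved with $\Delta\lesssim\sqrt{bd\log d}+\kappa$. In case (b), it can be achieved with $\Delta\lesssim\sqrt d\log d$. In both cases, $\mu$ has at least $0.45d$ independent uniform signs with probability at least $0.99$.
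\end{lemma}

\begin{proof}
\emph{Case (a).} Let $k=\lceil d/b\rceil$. The condition $1\le N\le cd/\sqrt{bd\log d}$ gives $d/b\ge c^{-2}\log d$. For small $c$ we thus have $d/b\ge\max\{1000,16\lambda\}$.

Let $S$ contain each block independently with probability $1/2$. Draw a uniform $y^\circ\in\{-1,1\}^d$, and let $\mu$ be uniform on $\{y:y_S=y^\circ_S\}$. Hoeffding's inequality gives $\Prb(|S|>0.55d)\le e^{-d/(200b)}<0.01$. For $y$ in the subcube, $Z_x(y)=2^{d-|S|}\pi_x(y)/\pi_x(y_S^\circ)$. Choose $\iota(x)=(d-|S|)\log2+\log\pi_x(y_S^\circ)$, so that
\begin{equation}\label{eq:half}
\log Z_X(Y)-\iota(X)=\log\pi_X(Y)-2\log\pi_X(Y_S).
\end{equation}
After averaging over $y^\circ$, the point $Y$ is uniform on the whole cube and $S$ is independent of $(X,Y)$. Condition on $X=x$. We may then generate $Y\sim\pi_x$ by drawing $\nu\in\mathcal F_x$ from the mixing law and taking $Y\sim\nu$, independently of $S$.

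We first replace the mixture by $\nu$. For any fixed set $T$ of coordinates,
\[
\E\frac{\pi_x(Y_T)}{\nu(Y_T)}\le1,\qquad
\E\frac{\nu(Y_T)}{\pi_x(Y_T)}\le\sum_{y_T}\sup_{\nu'\in\mathcal F_x}\nu'(y_T)\le\sum_y\sup_{\nu'\in\mathcal F_x}\nu'(y)\le e^\kappa .
\]
By Markov's inequality, $|\log\pi_x(Y_T)-\log\nu(Y_T)|\le\kappa+\lambda$ except with probability $2e^{-\lambda}$. We use this for $T=S$ and for the set of all coordinates.

Next, condition on $\nu$. Let $Y^{(l)}$ be the $l$th block and put $I_l=-b^{-1}\log\nu(Y^{(l)})\ge0$. These variables are independent, and
\[
\log\nu(Y)-2\log\nu(Y_S)=b\sum_{l=1}^k\sigma_lI_l ,
\]
where the $\sigma_l$ are independent uniform signs determined by $S$. By Cauchy--Schwarz, $\E e^{bI_l/2}=\sum_{y^{(l)}}\sqrt{\nu(y^{(l)})}\le2^{b/2}$. Jensen's inequality then gives $\E e^{I_l/2}\le\sqrt2$. Since $t^2e^{-t/4}\le64/e^2$ for $t\ge0$, we obtain for $|s|\le1/4$
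\[
\E e^{s\sigma_lI_l}=\E\cosh(sI_l)\le1+\frac{s^2}2\E\big[I_l^2e^{I_l/4}\big]\le e^{7s^2}.
\]
Taking $s=\sqrt{\lambda/k}$ shows that $|\sum_l\sigma_lI_l|\le8\sqrt{k\lambda}$ except with probability $2e^{-\lambda}$. So the quantity in \eqref{eq:half} has absolute value at most $\Delta=8b\sqrt{k\lambda}+3(\kappa+\lambda)$, except with probability $6e^{-\lambda}=\eta^2$.

\emph{Case (b).} Let $\mu$ be uniform on $[-1,1]^d$. Then $\mu_x$ has the log-concave density $2^{-d}Z_x$. Bobkov and Madiman \cite[Theorem 1.1]{bm} prove that if $Y$ has a log-concave density $f$ on $\mathbb R^d$, then
\[
\Prb\big(|\log f(Y)-\E\log f(Y)|\ge t\sqrt d\big)\le2e^{-c_0t}
\]
for all $t>0$, with $c_0>0$ an absolute constant. Take $\iota(x)=\E_{\mu_x}\log Z_x$ and $t=\lambda/c_0$.
\end{proof}

\subsection{Hiding the size of one codebook}

Draw $j$ uniformly from $\{J+1,\dots,2J\}$, independently of $\mu$. Plant $2^j$ words of weight $2^{-j-1}$ as in Section \ref{sec:planted}. A word is heavy at $x$ exactly when $\log Z_x$ at that word exceeds $t_j:=\log(2^{j+1}u)$.

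Call $x$ \emph{regular} if $\mu_x(|\log Z_x-\iota(x)|>\Delta)\le\eta$. Call $x$ \emph{critical} if $|t_j-\iota(x)|\le\Delta+\log(1/\eta)$. Define
\[
\hat m(x)=\begin{cases}m_p(x)&\text{if $x$ is regular, and either $x$ is critical or some word is heavy at $x$},\\ m_\mu(x)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:valid}
The network $\hat m$ is $\varepsilon$-accurate with probability at least $0.98$ over $\mu$, $j$ and the words.
\end{lemma}

\begin{proof}
Averaged over the words, $p$ equals $\mu$. By \eqref{eq:window} and Markov's inequality, $X$ is not regular with probability at most $\eta$. Such inputs contribute at most $4d\eta$ to the expected squared error.

All remaining error is at regular inputs that are not critical and have no heavy word. At a regular input that is not critical, $g(Z_x)=\frac12+\frac12\one\{\log Z_x\le t_j\}$ is constant outside a set of $\mu_x$-measure at most $\eta$. Take $m=m_\mu$ in Lemma \ref{lem:decomp}. Since $\E_{\mu_x}[\tau-m_\mu]=0$, the first term in \eqref{eq:decomp} has norm at most $\sqrt d\,\eta$. The right side of \eqref{eq:var} is at most $2du$. Using $D\ge1/2$ and \eqref{eq:type},
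\[
\E\big[D\|m_p-m_\mu\|^2\,\one\{\text{no word is heavy at }x\}\big]\le4d\eta^2+8\Gamma du .
\]
Integrating against $W_\mu$, the total expected squared error is at most $8d\eta+8\Gamma du\le\varepsilon^2/50$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reveal}
For fixed $\mu$ and $x$, the probability over $j$ and the words that $\hat m(x)\ne m_\mu(x)$ is $O((\Delta+\log d)/d)$.
\end{lemma}

\begin{proof}
We may assume that $x$ is regular. The values $t_j$ are $\log2$ apart, so $x$ is critical with probability $O((\Delta+\log d)/J)$. Fix a $j$ for which it is not critical. The probability that some word is heavy is at most
\[
2^j\mu(\log Z_x>t_j)=\frac1{2u}\,\E_{\mu_x}\Big[\frac{e^{t_j}}{Z_x}\one\{\log Z_x>t_j\}\Big].
\]
The integrand is always at most $1$. On the event $|\log Z_x-\iota(x)|\le\Delta$, it is zero if $t_j>\iota(x)$ and at most $\eta$ otherwise. The probability is therefore at most $\eta/u=1/d$.
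\end{proof}

\subsection{Proving Theorem \ref{thm:root} and Corollary \ref{cor:loss}}

\begin{proof}[Proof of Theorem \ref{thm:root}]
Let $B$ be the set of points near some word. Given $\mu$, the run with the network $m_\mu$ is independent of $j$ and of the words. Couple it to the run with $\hat m$ by using the same randomness. Lemmas \ref{lem:reveal}, \ref{lem:window} and \ref{lem:near}(ii) give
\[
\E\,\hat p(B)\le O\Big(\frac{N(\Delta+\log d)}d\Big)+0.01+e^{-d/50}\le0.05
\]
when $c$ is small. So $\hat p(B)\le0.1$ with probability at least $1/2$.

The planted part of $\bar p$ has mass $1/2$. By Lemma \ref{lem:near}(i), its expected mass outside $B$ is at most $0.005$. So $\bar p(B)\ge0.45$ with probability at least $0.9$. With Lemma \ref{lem:valid}, there is an instance with an accurate network on which both bounds hold. For that instance $\TV(\bar p,\hat p)\ge0.35$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loss}]
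We may assume $M\ge3$ by repeating answers. Let $\tau(x,y)$ be $\sqrt d$ times the vector of the losses of the $M$ answers, with the maximum norm. Given a network $\hat m$ for this target, let the predictor choose the answer with the smallest coordinate of $\hat m(x)$. Its excess loss is at most $2\E\|\hat m-m_p\|_\infty/\sqrt d$, which is at most $\varepsilon$ when $\hat m$ is $\varepsilon$-accurate. A sampler that calls this predictor is a sampler that calls $\hat m$, so the preceding proof applies.
\end{proof}

\subsection{Checking the examples}

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item[(i)] If $W(x|y)$ is a product of functions of $(x,y_i)$, then $\kappa=0$.
\item[(ii)] If $X=aY+\sigma G$, where $G$ is standard Gaussian and $(a,\sigma)\in[0,\infty)\times(0,\infty)$ is independent of $(Y,G)$, then $\kappa\le\log(d+1)$. This remains true if any information about $(a,\sigma)$ is added to the input.
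\item[(iii)] If $W(x|y)=v(x)^\top M_1(x,y_1)\cdots M_d(x,y_d)\,v'(x)$, with nonnegative vectors and $R\times R$ matrices, then $\kappa\le(d/b)\log R$ at block length $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. In (ii), $\|y\|$ is constant, so $\pi_x$ is a mixture of the product laws $\nu_\beta(y)\propto e^{\beta\langle x,y\rangle}$ with $\beta\ge0$. By the product rule,
\[
\sum_y\sup_\beta\nu_\beta(y)\le1+\int_0^\infty\sum_y|\partial_\beta\nu_\beta(y)|\,d\beta\le1+\sum_{i=1}^d\int_0^\infty\frac{|x_i|\,d\beta}{\cosh^2(\beta x_i)}\le1+d .
\]
In (iii), expand the matrix product at the boundaries between blocks. This gives at most $R^{d/b}$ terms, each a product over blocks. For independent insertions and deletions, the state is the current position in $x$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Calculating the regression function}

For a fixed input, the likelihood fixes $y^{<\ell}$, depends in some way on $y^\ell$, and ignores the later segments. So $\pi_x$ is a mixture of at most $2^r\le e^\kappa$ product laws, as claimed.

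Fix $\ell$ and a prefix of positive probability under $p$. The true item has the law $P(v)=2^{-r}p(y^\ell\mid y^{<\ell})\le2^{-r}$. Put $u_v=P(v)h(U_v)$. The training table has density $(1+\sum_vu_v)/2\ge1/2$ relative to a uniform table, and
\[
m_p=\sqrt d\,w,\qquad w_v=\frac{u_v}{1+\sum_{v'}u_{v'}}.
\]
Below, $\E_U$ denotes expectation over a uniform table, so $\E_Uu_v=P(v)$. Let $e_\ell^2=\E_U\|\hat w-w\|^2$, which is a function of the prefix. The density bound and Assumption \ref{as:acc} give
\begin{equation}\label{eq:errors}
\sum_{\ell=1}^k\E_pe_\ell^2\le\frac{2k\varepsilon^2}d .
\end{equation}

\subsection{Analysing one segment}

Let $q_v=\E_Us_v(w)$ and $\zeta=4n2^{-r}+2/L!$. Since $r\ge\sqrt d-1$, the number $\zeta$ decays faster than any power of $d$.

\begin{lemma}\label{lem:exact}
There is a number $q_0\ge1/(24n\theta L)$ such that $\sum_v\big(\sqrt{q_v/q_0}-\sqrt{P(v)}\big)^2\le2\zeta$.
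\end{lemma}

\begin{proof}
Put
\[
I=\int_0^1\psi(t)^2\frac{dt}{t^2}\ge\frac1{12\theta},\qquad\gamma=\E_U\frac1{1+\sum_vu_v}\ge\frac12,\qquad q_0=\frac{I\gamma}{nL}.
\]
The bound on $\gamma$ is Jensen's inequality. Fix $v$ with $P(v)>0$, condition on the other entries, and let $R=\sum_{v'\ne v}u_{v'}$. The variable $u_v$ has density $P(v)/(nt^2)$ on $[P(v)/n,\,2^{4r}P(v)/n]$, and otherwise equals zero. The substitution $w_v=t/(1+R+t)$ gives
\begin{equation}\label{eq:race}
\E\big[\psi(w_v)^2\mid\text{other entries}\big]\le\frac{P(v)I}{n(1+R)}.
\end{equation}
Only $t\in[\theta,1+R]$ contributes, because $\theta\le1/4$. Since $\theta\ge1/n$, equality holds in \eqref{eq:race} whenever $P(v)\ge2^{-3r}$ and $1+R\le2^r/n$. The last condition fails with probability at most $2n2^{-r}$.

The denominator in \eqref{eq:s} equals $L$ unless at least $L$ other items have $u_{v'}\ge\theta$. These events are independent, and their probabilities sum to at most $1/(n\theta)\le1$. So at least $L$ of them occur with probability at most $1/L!$. Also $0\le\E_U(1+R)^{-1}-\gamma\le P(v)\le2^{-r}$.

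These estimates show that $q_v\le(1+\zeta)q_0P(v)$ for all $v$, and that $q_v\ge(1-\zeta)q_0P(v)$ when $P(v)\ge2^{-3r}$. The remaining items have total probability at most $2^{-r}$. The sum in the lemma is thus at most $\zeta^2+2^{-r}\le2\zeta$.
\end{proof}

\begin{lemma}\label{lem:segment}
Given the prefix, the squared Hellinger distance between $p(y^\ell\mid y^{<\ell})$ and the law of $\hat y^\ell$ is $O(ne_\ell^2/\theta+\zeta+e^{-L^2})$.
\end{lemma}

\begin{proof}
Square roots of vectors are taken coordinatewise. The vector $\sqrt{s(w)}$ is the Euclidean projection of $(\psi(w_v)/\sqrt L)_v$ onto the unit ball. It is therefore $2/(\theta\sqrt L)$-Lipschitz in $w$. Let $\hat q=\E_Us(\hat w)$. The reverse triangle inequality in $L^2$ gives
\[
\|\sqrt{\hat q}-\sqrt q\|^2\le\E_U\big\|\sqrt{s(\hat w)}-\sqrt{s(w)}\big\|^2\le\frac{4e_\ell^2}{\theta^2L}.
\]
By Lemma \ref{lem:exact},
\[
\|\sqrt{\hat q/q_0}-\sqrt P\|\le\varrho:=\sqrt{2\zeta}+10e_\ell\sqrt{n/\theta}.
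\]
If $\varrho>1/2$, the claim is trivial. Otherwise each table yields an item with probability $\sum_v\hat q_v\ge q_0/4$, so all attempts fail with probability at most $e^{-L^2}$. An accepted item has law $\hat q/\sum_v\hat q_v$. Normalizing a vector at most doubles its distance to a unit vector, so this law is within Hellinger distance $2\varrho$ of $P$. Dropping the tag cannot increase the distance.
\end{proof}

\subsection{Adding the errors over segments}

The following chain rule is known \cite{jayram}. We include a proof for completeness.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be laws of a finite sequence over finite sets, with conditional laws $P_\ell,Q_\ell$ of the $\ell$th entry given the earlier ones. Then $\Hel^2(P,Q)\le9\sum_\ell\E_P\Hel^2(P_\ell,Q_\ell)$.
\end{lemma}

\begin{proof}
Under $P$, let $\rho_\ell=\sqrt{Q_\ell/P_\ell}$, evaluated at the $\ell$th entry, and let $h_\ell=\Hel^2(P_\ell,Q_\ell)/2$. Given the earlier entries, $\E[1-\rho_\ell]=h_\ell$ and $\E(1-\rho_\ell)^2\le2h_\ell$. The function $f(t)=4/(1+t)-2$ satisfies $f(1)=0$ and $f(t)\ge1-t$ for $t\ge0$. Moreover,
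\[
f(t\rho)-f(t)=\frac{4t(1-\rho)}{(1+t)^2}+\frac{4t^2(1-\rho)^2}{(1+t)^2(1+t\rho)}.
\]
Take $t=\rho_1\cdots\rho_{\ell-1}$ and $\rho=\rho_\ell$. The conditional mean of the right side is at most $h_\ell+8h_\ell$. Summing over $\ell$,
\[
\tfrac12\Hel^2(P,Q)=\E\Big[1-\prod_\ell\rho_\ell\Big]\le\E f\Big(\prod_\ell\rho_\ell\Big)\le9\sum_\ell\E h_\ell.\qedhere
\]
\end{proof}

\subsection{Proving Theorem \ref{thm:upper} and Corollary \ref{cor:law}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The condition $\varepsilon\le\delta/\log d$ ensures $\theta\le1/4$. The final Gaussian noise cannot increase the Hellinger distance. Lemmas \ref{lem:segment} and \ref{lem:chain}, together with \eqref{eq:errors} and $kn\le6d$, give
\[
\Hel^2(\bar p,\hat p)\lesssim\frac{\varepsilon^2}\theta+k\big(\zeta+e^{-L^2}\big),
\]
with an absolute implied constant. For large $C$ and $d$, this yields $\Hel^2(\bar p,\hat p)\le\delta^2$. The number of calls is at most $k\lceil96n\theta L^3\rceil\lesssim d\theta L^3$, and $d\theta\lesssim d/\kappa+d\varepsilon^2/\delta^2$.
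\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
A generator with no calls cannot succeed for both $p=\delta_y$ and $p=\delta_{-y}$. The lower bound then follows from Theorem \ref{thm:linear}, applied to a single generator, and Theorem \ref{thm:root}(a) with $b=1$. For $\kappa\ge\sqrt d$, the upper bound is Theorem \ref{thm:upper}.

It remains to put the Gaussian sampler in our model. We use \cite[Theorem 2.1]{wz} for data in $[-1,1]^d$ with smoothing variance $1/16$. It provides a grid of variances $v_l$, with spacings $\Delta_l$ satisfying $\sum_l\Delta_l/v_l=O(\log d)$, and the following guarantee. Let $\delta\le1/10$, and let $E$ be at least inverse polynomial in $d$ and at most a small constant times $\delta$. If
\[
\sum_l\Delta_l\,\E_{p_l}\|\hat s_l-\nabla\log p_l\|^2\le E^2,\qquad p_l=p*\mathcal N(0,v_lI_d),
\]
then a sampler with $\tilde O(\sqrt d+dE^2/\delta^2)$ calls achieves $\mathrm{KL}(\bar p\|\hat p)\le\delta^2$.

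Draw $l$ with probability proportional to $\Delta_l/v_l$. Use the input $X=(l,Y+\sqrt{v_l}\,G)$ and the target $\tau=\frac12G\,\one\{\|G\|\le2\sqrt d\}$. This task has $\kappa=0$. We have $\nabla\log p_l=-\E[G\mid X]/\sqrt{v_l}$, and the truncation changes $\E[G\mid X]$ by $e^{-\Omega(d)}$ in $L^2$. So $\hat s_l=-2\hat m(l,\cdot)/\sqrt{v_l}$ satisfies the condition with $E=O(\varepsilon\sqrt{\log d})=o(\delta)$. This gives $\tilde O(\sqrt d+d\varepsilon^2/\delta^2)$ calls. It matches the lower bound when $\kappa\le\sqrt d$, and for every $\kappa$ when $\varepsilon\ge\delta d^{-1/4}$.
\end{proof}

\end{document}
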